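# The Price of Local Tuning in Sensitivity-Based Distributed Programming: Exact Communication Loads for Smooth Time-Invariant Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed methods for non-convex nonlinear programs commonly rely on parameters computed from the whole network. We determine when *local tuning*, which uses a bounded neighborhood of each agent and no global identifiers, can replace this computation. We consider all time-invariant, continuously differentiable iterations with finite memory whose rest points, near any nondegenerate Karush–Kuhn–Tucker (KKT) point, remain KKT points under small linear changes of the cost. Convergence means local linear convergence, under linear independence of the active constraints and strict complementarity. Communication per iteration is normalized so that sensitivity-based distributed programming (SBDP) has load two. If the Hessian of the Lagrangian is positive definite on the null space of the decoupled constraints, load two suffices with local tuning. Under the standard second-order sufficient condition, load two suffices with global tuning, but every locally tuned method needs load four in the worst case. A parameter-free method attains this bound. Whatever its load, a locally tuned method that converges under the standard condition fails to repel some strict saddle exponentially. If it depends smoothly on the data, its worst-case rate also deteriorates with the square of the curvature.

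## I. Introduction

Nonlinear programs (NLPs) on graphs describe power networks, distributed predictive control and estimation. One reason to solve them by neighbor-to-neighbor communication is that no participant needs a model of the entire system. Much of this benefit is lost if the parameters of the solver must be computed from such a model.

For convex problems the difficulty can be avoided. The alternating direction method of multipliers converges for every penalty [3], and primal-dual step sizes can be chosen or adapted locally [4], [5]. Non-convex methods typically use a coordination step [6], inner iterations [7], or step sizes and penalties subject to network-dependent thresholds [8], [9]. This leaves open whether the global ingredient belongs to the known analyses or to the problem.

In sensitivity-based distributed programming (SBDP) [2], [10], agents exchange only decision variables and gradients of their local Lagrangians. Pierer von Esch, Völz and Graichen [1] removed its diagonal dominance requirement by transforming the updates. Their method SBDP+ sends two vectors per neighbor under a uniform or partial second-order condition, and three under the standard second-order sufficient condition (SOSC). They interpret this as a trade-off between regularity and communication. Their tuning uses eigenvalues of central matrices, and they give no lower bounds.

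We determine this trade-off exactly for the class of smooth time-invariant schemes defined in Section II. It turns out to be a cost of tuning. With global tuning, two vectors suffice under all three conditions. With local tuning, two suffice under the partial condition, whereas **four are necessary and sufficient under the SOSC**. The lower bound allows arbitrary finite memory, local computation and differentiable encoding of messages. Its proof shows that every locally tuned method must behave, on certain networks, like a method for the normal equations of the KKT system. This also limits its rate and its ability to leave saddles.

Known lower bounds for coupled constraints, such as [11], count communication rounds for convex problems. Our question is closer to the theory of message spaces [12], [13], in which Jordan [14] showed that stability can require larger messages than verification of an equilibrium. It is also related to impossibility results for uncoupled game dynamics [15], [16]. Those results concern economies and games rather than the minimization of a common objective. We use graph covers, following Angluin [17] and Ruozzi and Tatikonda [18]. The two algorithms that match our bounds are built from known components. The lower bounds of Theorems 3 and 4 are the main contribution.

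Section II defines the problem. Sections III and IV develop and analyze the algorithms. Section V contains the lower bounds, and Section VI concludes.

*Notation:* Norms are Euclidean or spectral, $\operatorname{sr}(\cdot)$ is the spectral radius, and $\mathbb Z_N$ denotes the integers modulo $N$.

## II. Problem Statement

### A. Central NLP and regularity

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with at least two agents. Agent $i$ has neighbors $\mathcal N_i$ and variables $x_i\in\mathbb R^{n_i}$. The central NLP is

$$
\min_x\ \sum_{i\in\mathcal V} f_i(x_i,x_{\mathcal N_i})\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i})=0,\quad h_i(x_i,x_{\mathcal N_i})\le 0,\quad i\in\mathcal V, \tag{1}
$$

with $C^3$ functions. Let $L_i=f_i+\lambda_i^\top g_i+\mu_i^\top h_i$ and $L=\sum_iL_i$. At a KKT point $p^*=(x^*,\lambda^*,\mu^*)$, let $H=\nabla^2_{xx}L$, let $J$ be the Jacobian of the active constraints, and put

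$$
K=\begin{bmatrix}H&J^\top\\ J&0\end{bmatrix}.
$$

**Assumption 1:** The KKT point is *nondegenerate*: strict complementarity (SC) holds and $K$ is nonsingular.

This implies the linear independence constraint qualification (LICQ). We write $\sigma>0$ for the smallest singular value of $J$.

A constraint of agent $i$ is *decoupled* if it involves only $x_i$. Let $\mathcal Z$ be the null space of the Jacobian of the active decoupled constraints. Following [1], we distinguish:

- the uniform SOSC (USOSC), $H\succ0$;
- the partial SOSC (PSOSC), $H\succ0$ on $\mathcal Z$;
- the SOSC, $H\succ0$ on $\ker J$.

Each condition implies the next. We call a nondegenerate KKT point that violates the SOSC a *strict saddle*.

### B. Schemes, load and local tuning

To prevent a method from simply storing the solution, we allow $f_i$ to be replaced by $f_i-\theta_i^\top x_i$, where the small *tilt* $\theta_i$ is known only to agent $i$.

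**Definition 1:** In a *scheme*, agent $i$ has a finite-dimensional state $z_i$ and outputs a function of $z_i$ as its estimate of $x_i$. An iteration consists of a fixed number of communication steps followed by a state update. Messages to neighbors and the new state are functions of $z_i$, $\theta_i$ and the messages received earlier in that iteration. These functions and the output map form the agent's *program*, which is the same in every iteration.

A scheme *for* $p^*$ has a rest state $z^*$ with output $x^*$ at $\theta=0$, and its programs are $C^1$ near the rest values. It is *consistent* if, for small $\theta$, every rest state near $z^*$ outputs the primal part of the nearby KKT point of the tilted NLP. It *converges at* $p^*$ if the Jacobian $A$ of one iteration at $z^*$ satisfies $\operatorname{sr}(A)<1$. Its *load* is

$$
\frac{\text{floats sent system-wide per iteration}}{\sum_{i\in\mathcal V}n_i|\mathcal N_i|}. \tag{2}
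$$

The condition $\operatorname{sr}(A)<1$ is equivalent to local exponential stability, the property established in [1]. The denominator of (2) is the sum of $n_i+n_j$ over all links. SBDP has load two, and the SOSC variant of SBDP+ has load three.

**Definition 2:** A *design* assigns a consistent scheme to every NLP (1) and every nondegenerate KKT point. Its load is the supremum of the loads of these schemes. A design is *local* if there is a radius $R$ such that the program and rest state of each agent depend only on the graph, the functions and the components of $p^*$ within distance $R$. They may depend on the order of arguments of these functions, but not on a global numbering of the agents.

A design *converges under* a second-order condition if it converges at every nondegenerate KKT point that satisfies it.

**Remark 1:** Access to nearby components of $p^*$ idealizes tuning at a good initial guess, and communication during tuning is free. Consistency is required at strict saddles too, but convergence is not. A periodic method is covered by treating one period as an iteration. Methods with ever-growing penalties, history-dependent limiting gains or updates that are nondifferentiable at rest are not covered.

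## III. Algorithmic Development

### A. SBDP with predicted multipliers

Let $X_i$ be the set defined by the decoupled constraints of agent $i$. Collect its other constraints in $c_i$, with multiplier $\nu_i$, and put $\hat L_i=f_i+\nu_i^\top c_i$. For $\gamma>0$, define

$$
\nu_i^{q+1}=\big[\nu_i^q+\gamma c_i(x_i^q,x_{\mathcal N_i}^q)\big]_+,\qquad \hat\nu_i^q=2\nu_i^{q+1}-\nu_i^q, \tag{3}
$$

where $[\cdot]_+$ takes positive parts of the inequality components only. Let $\nabla_{x_i}\hat L_j^q$ be the sensitivity evaluated at $(x^q,\hat\nu_j^q)$. The local NLP is

$$
\min_{s_i:\ x_i^q+s_i\in X_i}\ \hat L_i(x_i^q+s_i,x_{\mathcal N_i}^q,\hat\nu_i^q)+\sum_{j\in\mathcal N_i}(\nabla_{x_i}\hat L_j^q)^\top s_i+\frac{\rho_i}{2}\|s_i\|^2. \tag{4}
$$

**Algorithm 1** (agent $i$, iteration $q$)

1. Send $x_i^q$ to all neighbors.
2. Evaluate (3) and send $\nabla_{x_j}\hat L_i^q$ to each $j\in\mathcal N_i$.
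3. Compute the local minimizer $s_i$ of (4) near zero and set $x_i^{q+1}=x_i^q+s_i$.

The extrapolation in (3) comes from primal-dual splitting [19], [20]. It places the augmentation inside the ordinary sensitivities, so the load is two.

### B. SBDP with echoed sensitivities

In the second method, agent $i$ keeps estimates $\xi_{ij}$ of $x_j$ and $\eta_{ij}$ of $\nabla_{x_i}L_j$. Its state is $y_i=(x_i,\lambda_i,\mu_i,\xi_i,\eta_i)$. With all functions evaluated at $(x_i,\xi_i)$, define

$$
\Psi_i(y_i)=\Big(\nabla_{x_i}L_i+\sum_{j\in\mathcal N_i}\eta_{ij},\ \ g_i,\ \ \min(\mu_i,-h_i)\Big),\qquad
w_{ij}(y_i)=\big(x_i,\ \nabla_{\xi_{ij}}L_i;\ \ \xi_{ij},\ \eta_{ij}\big).
$$

The first half of $w_{ij}$ is the SBDP message. The second half reports what agent $i$ assumes the opposite message to be.

Stack these vectors into $w_i$ and $w$. Let $(\Sigma w)_{ij}$ be $w_{ji}$ with its halves exchanged, so that $\Sigma$ is an orthogonal involution. The central KKT conditions are equivalent to $\Psi_i=0$ for all $i$ together with $w=\Sigma w$.

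**Algorithm 2** (agent $i$, iteration $q$)

1. Send $w_{ij}(y_i^q)$ to each $j\in\mathcal N_i$.
2. Form $\bar w_i=\frac12\big(w_i+(\Sigma w)_i\big)$.
3. With all functions evaluated at $y_i^q$, set $y_i^{q+1}=y_i^q+d_i$, where $d_i$ solves

$$
\min_{d}\ \|w_i+\nabla w_i\,d-\bar w_i\|^2\quad\text{s.t.}\quad \Psi_i+\nabla\Psi_i\,d=0. \tag{5}
$$

The method has no parameters, and its load is four. It is a linearized form of alternating projections on manifolds [21]. Exchanging values and fluxes together to treat indefinite problems is also the idea behind Després' transmission conditions [22].

## IV. Algorithmic Analysis

### A. Convergence with load two

Let $m_i=\|\nabla^2L_i\|+\gamma\|\nabla c_i\|^2$, with derivatives taken with respect to $(x_i,x_{\mathcal N_i})$ at $p^*$. We require

$$
\rho_i>2m_i+\sum_{j\in\mathcal N_i}m_j . \tag{6}
$$

One exchange of derivative bounds between neighbors suffices to enforce (6).

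**Theorem 1:** Let Assumption 1 and (6) hold. Then Algorithm 1 is a consistent scheme with the following properties.

i) Under the PSOSC, it converges at $p^*$ for every $\gamma>0$.

ii) Let $\Lambda>0$ bound $\|H\|$ and all $\|\nabla^2_{x_ix_i}L_i\|$. Under the SOSC, it converges at $p^*$ if the $\rho_i$ have a common value $\rho\ge3\Lambda$ and $\gamma>25\Lambda/\sigma^2$.

iii) At a strict saddle, $A$ has a real eigenvalue greater than one.

*Proof:* See Appendix A.

Statement i) gives a local design with $R=1$. Statement ii) shows that the third message of SBDP+ is unnecessary once global tuning is accepted. Apart from derivative bounds, the only global quantity it needs is $\sigma$. Related thresholds and saddle avoidance for affine constraints appear in [8]. The constraint compatible decomposition (CCD) assumed in [1], which requires LICQ with respect to each agent's own variables, is not needed.

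### B. Convergence without parameters

**Theorem 2:** Under Assumption 1, Algorithm 2 is a consistent scheme and converges at $p^*$, with

$$
\operatorname{sr}(A)\le1-\frac{c}{(1+\|K^{-1}\|)^2}. \tag{7}
$$

The constant $c>0$ depends only on the maximum degree and on bounds for the local constraint Jacobians and Lagrangian Hessians at $p^*$. Local exponential stability persists under arbitrary constant message delays.

*Proof:* See Appendix B.

Algorithm 2 has three drawbacks. It doubles the load, it is attracted to strict saddles, and the bound (7) involves a squared condition number. We show next that each drawback is tied to local tuning itself.

## V. Limits of Local Tuning Under Second-Order Sufficient Conditions

### A. A family of test networks

**Example 1:** Fix $n\ge1$, lengths $l\ge2$ and $l'\ge\max(l,5)$ with $l'\equiv2\pmod 3$, and numbers $b_1,\dots,b_{2n}\in(1,2)$. Put $B=\operatorname{diag}(b_1,\dots,b_{2n},b_1,\dots,b_{2n})$. On $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, define the involutions

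$$
S_1k=(-k_1,k_2),\quad S_2k=(1-k_1,k_2),\quad S_3k=(k_1,-k_2),\quad S_4k=(k_1,1-k_2).
$$

The network $\mathcal G_{N_1,N_2}$ has one *hub* agent for each $k$. For $j=1,\dots,4$, a path of further agents, called *line* $j$, runs from hub $S_jk$ to hub $k$.

A hub has variables $(u,v,v_1,v_2)$, each in $\mathbb R^{4n}$, where $u=(u_1,\dots,u_4)$ with $u_j\in\mathbb R^n$.

Lines 1, 2 and 3 have $l$ agents each. These agents have zero cost and constrain their variable to equal that of their predecessor. A superscript $[j]$ denotes the values that a hub reads from the last agent of line $j$.

Line 4 has $l'$ agents with variables $r_1,\dots,r_{l'}\in\mathbb R^n$.

- Its first agent imposes $r_1+r_2=u_3+u_4$, using the hub where the line starts.
- Agent $j$, for $1<j<l'$, imposes $r_{j-1}+r_j+r_{j+1}=0$.
- Only the last agent has a cost, namely $r_{l'-1}^\top u_1+r_{l'}^\top u_2$, using the hub where the line ends.

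Each hub has the cost

$$
\tfrac12u^\top\big((B+2I)u-u^{[1]}+u^{[2]}+u^{[3]}\big)+\tfrac12\|v\|^2
$$

and the constraints

$$
v_1=u+u^{[1]},\qquad v_2=v_1^{[2]},\qquad v+v^{[1]}+v_2-v_2^{[1]}=0,\qquad r_1=u_3 .
$$

These are equality-constrained quadratic programs (QPs) with KKT point $p^*=0$. Every agent's constraints have full row rank in its own variables, so the CCD holds. All the networks consist of copies of the agents of $\mathcal G_{1,1}$.

The sequence $r_j$ has period three, so line 4 delivers $(r_{l'-1},r_{l'})=(u_3,u_4)$. Stack the hub variables and write $(S_ju)(k)=u(S_jk)$. Eliminating all variables except $u$ and $v$ gives

$$
\min_{u,v}\ \tfrac12u^\top Qu+\tfrac12\|v\|^2\quad\text{s.t.}\quad (I+S_1)v+(I-S_1)S_2(I+S_1)u=0, \tag{8}
$$

$$
Q=B+2I-S_1+S_2+S_3+ES_4,
$$

where $E$ exchanges $(u_1,u_2)$ with $(u_3,u_4)$.

**Lemma 1:** If $N_1$ is odd, then $p^*=0$ is nondegenerate and satisfies the SOSC for every $N_2$. If $N_1=2$, the constraint in (8) reduces to $v=0$, and $p^*$ is nondegenerate exactly when $Q$ is nonsingular. On $\mathcal G_{2,3}$, the smallest eigenvalue of $Q$ is $\min_jb_j-\sqrt3$.

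*Proof:* See Appendix C.

The cost can have negative curvature along patterns that alternate in $k_1$. For odd $N_1$, the constraint excludes these patterns, but only through a singular value of order $1/N_1$. For $N_1=2$ they are feasible. Fixed programs cannot separate the two cases as $N_1$ grows.

**Lemma 2:** Let a local design of radius $R$ converge under the SOSC, and let $l\ge2R+4$. Then its programs satisfy $\operatorname{sr}(A)\le1$ on $\mathcal G_{2,N_2}$ for every $N_2$, whether or not $Q\succ0$.

*Proof:* See Appendix D.

### B. The communication lower bound

**Theorem 3:** Every local design that converges under the SOSC has load at least four.

More precisely, let $n\ge1$ and $l\ge2R+4$, and let $b_1,\dots,b_{2n}\in(\sqrt3,2)$ be distinct. Then the design sends at least $8n=4(n_i+n_j)$ floats per iteration, in both directions together, over every link between two agents of line 4.

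*Proof:* See Appendix E.

The proof studies $\det(I-A)$ as a function of a spatial frequency along the $k_2$-direction. The message length bounds the degree of this function. Consistency forces it to vanish wherever $Q$ is singular. Lemma 2 forces it to be nonnegative, so each of these zeros must be at least double.

**Corollary 1:** No local choice of step sizes, penalties or agent-wise transformation matrices makes a consistent scheme of load two or three converge at all nondegenerate KKT points satisfying the SOSC. This holds already for equality-constrained QPs with a CCD, and it applies to the message patterns of SBDP and SBDP+.

*Proof:* The proof of Theorem 3 uses only the QPs of Example 1. ∎

**Remark 2:** Locality is used only to ensure that copies of an agent have the same program and rest state. The bound therefore survives if agents have identifiers that are unique only within distance $R$, or if they know the largest local derivative bound in the network. On the networks with odd $N_1$, the curvature on the feasible subspace is bounded below uniformly in $N_1$ and $N_2$. What degenerates is $\sigma$, the quantity needed in Theorem 1 ii).

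### C. Saddles and conditioning

Longer messages do not remove the other two drawbacks. Consider $\mathcal G_{2,3}$ with $n=1$, $l\ge 2R+4$, $b_1=\sqrt3+t$, $b_2=1.9$ and $|t|<0.1$. The smallest eigenvalue of $Q$ is $t$. Hence $p^*$ satisfies the SOSC for $t>0$ and is a strict saddle for $t<0$.

**Theorem 4:** Let a local design of any load converge under the SOSC, and let $A(t)$ be the Jacobian given by its programs on this network.

i) For all $|t|<0.1$, $\operatorname{sr}(A(t))\le1$. In particular, the strict saddles have no exponentially unstable direction.

ii) If the derivatives of the programs at rest are $C^2$ functions of $t$, then $\operatorname{sr}(A(t))\ge1-C_0t^2$ for some $C_0$ and all small $|t|$.

iii) If these derivatives are real analytic in $t$, then the scheme converges at the strict saddle for all $t<0$ close to zero.

*Proof:* See Appendix F.

Since $\|K^{-1}\|=O(1/|t|)$ in this family, statement ii) matches the order of (7). For comparison, a gradient method on the reduced problem contracts with factor $1-\Theta(t)$ as $t\downarrow0$.

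### D. Summary of results

It remains to exclude loads below two. This follows from a rank argument of the kind used in [12], [13].

**Lemma 3:** Every design, local or not, that converges under the USOSC has load at least two.

*Proof:* See Appendix G.

Theorems 1–3 and Lemma 3 give Table I.

**Table I.** Smallest load of a design that converges under each condition. LICQ and SC are assumed throughout.

| condition | global tuning | local tuning | SBDP+ [1], for comparison (global tuning, CCD) |
|---|:-:|:-:|:-:|
| USOSC | 2 | 2 | 2 |
| PSOSC | 2 | 2 | 2 |
| SOSC | 2 | **4** | 3 |

## VI. Conclusion

For consistent, smooth, time-invariant schemes, relaxing the partial second-order condition to the standard one has an exact price. The agents can keep the messages of SBDP if they are given global bounds, including one on the conditioning of the constraints. If they tune locally, they must double the load in the worst case and give up exponential repulsion from some strict saddles.

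These results concern convergence near a nondegenerate KKT point. They do not settle the corresponding questions for nonsmooth adaptive methods or for tuning rules that use globally unique identifiers.

## Appendix

### A. Proof of Theorem 1

By SC, the map (3) is smooth near the rest point. There, $s_i=0$ is a KKT point of (4) that satisfies LICQ and SC. Its Lagrangian Hessian is $G_i=\nabla^2_{x_ix_i}L_i+\rho_iI\succ0$. Such a point continues as a locally unique minimizer that depends $C^1$ on the parameters [23, Thm. 3.2.2]. At any rest state, $s_i=0$ and $\hat\nu_i=\nu_i$, so (3) and (4) give the KKT conditions of the tilted NLP. Thus the scheme is consistent.

Let $G=\operatorname{blkd}(G_i)$, and let $\hat J$ be the Jacobian of the active coupled constraints. By (6), for $x\ne0$,

$$
x^\top(2H+3\gamma\hat J^\top\hat J)x\le3\sum_i\Big(m_i+\sum_{j\in\mathcal N_i}m_j\Big)\|x_i\|^2<4x^\top Gx. \tag{9}
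$$

Let $(x,\nu)$ be an eigenvector of $A$ with eigenvalue $\zeta=1+\delta\ne0$. One iteration sets the inactive multipliers to zero and satisfies the active decoupled constraints. Hence $\nu$ has only active components and $x$ lies in the complexification of $\mathcal Z$.

From now on, express $G$, $H$ and $\hat J$ in an orthonormal basis of $\mathcal Z$. We still have $\|\hat J^\top\nu\|\ge\sigma\|\nu\|$, because projection onto $\mathcal Z$ only adds a combination of decoupled constraint gradients. Linearizing (3) and (4) gives the eigenvalue equations

$$
\delta\nu=\gamma\hat Jx,\qquad(\delta G+H)x+(2\zeta-1)\hat J^\top\nu=0. \tag{10}
$$

Nondegeneracy excludes $\delta=0$, so $x\neq0$. Normalize $\|x\|=1$ and put $a_G=\bar x^\top Gx$, $a_H=\bar x^\top Hx$ and $a_J=\gamma\|\hat Jx\|^2$. Then $\zeta$ is a root of the real quadratic

$$
\varphi(\zeta)=a_G(\zeta-1)^2+(a_H+2a_J)(\zeta-1)+a_J. \tag{11}
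$$

We have $\varphi(1)=a_J$ and $\varphi(0)=a_G-a_H-a_J$. By (9), $\varphi(-1)=4a_G-2a_H-3a_J>0$.

Suppose $a_H+a_J>0$. If $a_J>0$, then $\varphi(\pm1)>0$ and $\varphi(0)<a_G$, so both roots lie in the open unit disk. If $a_J=0$, then $\zeta=1-a_H/a_G\in(-1,1)$. Therefore

$$
|\zeta|\ge1\quad\Longrightarrow\quad a_H+a_J\le0. \tag{12}
$$

*i)* Under the PSOSC, $a_H>0$, and (12) gives $|\zeta|<1$.

*ii)* Put $a=\rho-\Lambda\ge2\Lambda$, so that $aI\preceq G\preceq2aI$. Suppose $|\zeta|\ge1$. By (12), $a_J\le\Lambda$ and $|a_H+2a_J|\le\Lambda$. Then (11) gives $a|\delta|^2\le\Lambda(|\delta|+1)$, and hence $|\delta|\le2\sqrt{\Lambda/a}<2$. Since $|2\zeta-1|\ge1$, (10) yields

$$
\sigma\|\nu\|\le\Lambda+2a|\delta|\le5\sqrt{\Lambda a},\qquad a_J=|\delta|^2\|\nu\|^2/\gamma<a_G|\delta|^2.
$$

A nonreal root of (11) would satisfy $a_J=a_G|\delta|^2$. So $\delta$ is real, and therefore positive. Now (11) implies $a_H\le-a_G\delta$.

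Decompose $x=x_0+x_1$ with $x_0\in\ker\hat J$ and $x_1\perp\ker\hat J$. Then $\|x_1\|\le\|\hat Jx\|/\sigma=\delta\|\nu\|/(\gamma\sigma)$. The SOSC gives

$$
a_H\ge-2\Lambda\|x_1\|\ge-\tfrac25\delta\sqrt{\Lambda a}>-a_G\delta,
$$

which is a contradiction.

*iii)* At a strict saddle, the symmetric matrix $\delta G+H+(2+1/\delta)\gamma\hat J^\top\hat J$ is negative on a vector of $\ker\hat J$ for small $\delta>0$. It is positive definite for large $\delta$, so it is singular for some $\delta>0$. A null vector $x$ and $\nu=\gamma\hat Jx/\delta$ solve (10). ∎

### B. Proof of Theorem 2

By SC, $\Psi_i$ is $C^2$ near the rest point. Its Jacobian has full row rank: the active constraint rows are independent by LICQ, the inactive rows select distinct multipliers, and only the stationarity rows involve $\eta_i$.

Moreover, $\nabla w_i$ is injective on $\ker\nabla\Psi_i$. A common null vector has no components in $x_i$, $\xi_i$, $\eta_i$ or the inactive multipliers. Its active multipliers then give a vanishing combination of active constraint gradients, so they are zero by LICQ. Hence (5) has a unique solution, which is $C^1$ in the data.

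The residuals in (5) vanish at rest. In the linearized iteration, the new state therefore lies in $\ker\nabla\Psi$, and the message deviations satisfy

$$
w^{q+1}=P\Pi w^q.
$$

Here $P$ is the orthogonal projector onto $\mathcal W=\nabla w(\ker\nabla\Psi)$, and $\Pi=(I+\Sigma)/2$ is also an orthogonal projector. The nonzero eigenvalues of $A$ are those of the positive semidefinite operator $P\Pi|_{\mathcal W}$.

Let $w\in\mathcal W$. Let $p$ collect the deviations of the $x_i$ and the active multipliers in the corresponding state, and put $e=(I-\Pi)w$. Up to errors linear in $e$, each $\xi_{ij}$ equals $x_j$ and each $\eta_{ij}$ equals the linearized sensitivity $\nabla_{x_i}L_j$. Substitution into the linearized equations $\Psi_i=0$ and into the definition of $w$ gives

$$
\|Kp\|\le C_1\|e\|,\qquad \|w\|\le C_1(\|p\|+\|e\|),
$$

where $C_1\ge1$ depends only on the quantities named in the theorem. Thus

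$$
\|w\|\le C_1^2(1+\|K^{-1}\|)\,\|(I-\Pi)w\|. \tag{13}
$$

Since $w^\top\Pi w=\|w\|^2-\|e\|^2$, this proves (7). The rest state is then locally unique for small tilts. The tilted KKT point provides such a rest state, which proves consistency.

With constant delays, a mode with $|\zeta|\ge1$ has a nonzero $w\in\mathcal W$ with

$$
\zeta w=\tfrac12P(w+\Sigma\Delta w),
$$

where $\Delta$ is diagonal with entries of the form $\zeta^{-\tau}$, $\tau\ge0$. As $\|\Delta\|\le1$, comparing norms forces $\Sigma\Delta w=w$. Then $\zeta=1$ and $\Sigma w=w$, which contradicts (13). ∎

### C. Proof of Lemma 1

The constraints used to derive (8) form an invertible triangular system in the eliminated variables. So LICQ, nondegeneracy and the SOSC may be checked on (8).

The ranges of $I+S_1$ and $I-S_1$ are orthogonal. Feasibility therefore means that $S_1v=-v$ and that $a=(I+S_1)u$ satisfies $S_1S_2a=S_2a$. Suppressing $k_2$, the latter condition reads

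$$
a(k_1+1)=a(1-k_1)=a(k_1-1).
$$

For odd $N_1$, this says that $a$ is constant in $k_1$. For each scalar component and each $k_2$, the feasible set then has dimension $\frac{N_1-1}{2}+\frac{N_1-1}{2}+1=N_1$. There are $2N_1$ variables and $N_1$ constraints, so LICQ holds.

A feasible $u$ has the form $a/2+u_-$ with $S_1u_-=-u_-$. Since $(S_2-S_1)a=0$,

$$
u^\top(S_2-S_1)u=u_-^\top(S_2+I)u_-\ge0 .
$$

Together with $\|S_3+ES_4\|\le2$, this gives $u^\top Qu\ge\|u\|^2$. Hence the SOSC holds, and with LICQ it implies nondegeneracy.

For $N_1=2$ we have $S_1=I$, so the constraint is $2v=0$. Define

$$
V(\omega)=\begin{bmatrix}0&\omega^{-1}\\ \omega&0\end{bmatrix}.
$$

For odd $N_2$, the complex functions on $\mathbb Z_2\times\mathbb Z_{N_2}$ split into the following subspaces, each invariant under all $S_j$.

(a) Functions independent of $k_1$. Here $S_2=I$ and $Q\succeq B$.

(b) Multiples of $(-1)^{k_1}$. Here $Q=B+I+E\succeq B$.

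(c) The planes spanned by $(-1)^{k_1}\omega^{\pm k_2}$, where $\omega^{N_2}=1$ and $\omega\neq\pm1$. Here

$$
(S_1,S_2,S_3,S_4)=\big(I,-I,V(1),V(\omega)\big). \tag{14}
$$

On a plane (c), $Q$ becomes $Q_\omega=B\otimes I+I\otimes V(1)+E\otimes V(\omega)$. The matrix $E$ commutes with $B$ and has eigenvalues $\pm1$. Thus $Q_\omega$ has the eigenvalues $b_j\pm|1+\omega|$ and $b_j\pm|1-\omega|$, and

$$
\det Q_\omega=\prod_{j=1}^{2n}\Big[(b_j^2-2)^2-(\omega+\omega^{-1})^2\Big]. \tag{15}
$$

For $N_2=3$ we have $|1+\omega|=1$ and $|1-\omega|=\sqrt3$, which proves the last claim. ∎

### D. Proof of Lemma 2

We first record the linearization of an arbitrary scheme. Treat each transmitted float as a variable belonging to its sender, and collect these variables in $m$. The linearized rest equations are

$$
W\begin{bmatrix}z\\ m\end{bmatrix}=D\theta,\qquad W=\begin{bmatrix}I-A_{zz}&-A_{zm}\\-A_{mz}&I-A_{mm}\end{bmatrix},\qquad x=C\begin{bmatrix}z\\ m\end{bmatrix}.
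$$

The matrices $C$ and $D$ are block diagonal with respect to the agents. Messages depend only on messages of earlier steps, so $A_{mm}$ is strictly block triangular. Therefore

$$
A=A_{zz}+A_{zm}(I-A_{mm})^{-1}A_{mz},\qquad\det W=\det(I-A). \tag{16}
$$

If $K$ and $W$ are both nonsingular, the implicit function theorem and consistency give

$$
CW^{-1}D=\frac{\partial x^*}{\partial\theta}(0). \tag{17}
$$

Now consider Example 1. Since $l\ge2R+4$, all copies of an agent have identical neighborhoods of radius $R$ in all the networks. They therefore share their program and rest state.

Choose one link in each of the four line types. Give the agents before this link the index of the hub where their line starts, and the agents after it the index of the hub where it ends. Since $S_j^{-1}=S_j$,

$$
W=W_0\otimes I+\sum_{j=1}^4W_j\otimes S_j, \tag{18}
$$

with coefficients independent of $N_1$ and $N_2$. By (16), $A=A(S_1,\dots,S_4)$ is a fixed matrix polynomial in the $S_j$. Both (16) and (18) restrict to common invariant subspaces of the $S_j$.

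Let $N_1\ge3$ be odd and $\xi=\exp\big(\mathrm i\pi(N_1-1)/N_1\big)$, an $N_1$-th root of unity. The subspace $\operatorname{span}\{\xi^{k_1},\xi^{-k_1}\}\otimes\mathbb C^{N_2}$ is invariant. On its first factor, $S_1=V(1)$ and $S_2=V(\xi)$. By Lemma 1 the scheme converges on this network, so

$$
\operatorname{sr}A\big(V(1),V(\xi),S_3,S_4\big)<1 .
$$

The size of this matrix does not depend on $N_1$. Let $N_1\to\infty$. Then $V(\xi)\to-V(1)$, and the limit matrix has spectral radius at most one. Restricting it to the eigenspace of $V(1)$ with eigenvalue $1$ gives

$$
\operatorname{sr}A(I,-I,S_3,S_4)\le1 .
$$

On $\mathcal G_{2,N_2}$, the Jacobian is the direct sum of this matrix and $A(I,I,S_3,S_4)$. The latter is the Jacobian on $\mathcal G_{1,N_2}$, where the scheme converges by Lemma 1. ∎

### E. Proof of Theorem 3

Fix a link between two agents of line 4, and let $F$ be the number of floats that cross it per iteration. Use this link in (18). Let $W_\omega$ be the matrix obtained by the substitution (14), for any $\omega\in\mathbb C\setminus\{0\}$, and put $\chi(\omega)=\det W_\omega$. We proceed in four steps.

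*i) The function $\chi$ has at most $2F$ zeros.* Only the $F$ message variables crossing the link give nonzero columns of $W_4$. Hence $W_\omega$ has at most $F$ columns involving $\omega$ and at most $F$ others involving $\omega^{-1}$, in each case affinely. So $\chi$ is a Laurent polynomial with exponents in $[-F,F]$.

By Lemma 1, the SOSC holds on $\mathcal G_{2,3}$, so the scheme converges there. By (16), $\chi(e^{2\pi\mathrm i/3})\ne0$. Thus $\chi$ is not identically zero and has at most $2F$ zeros in $\mathbb C\setminus\{0\}$, counted with multiplicity.

*ii) The function $\chi$ vanishes at every zero of $\det Q_\omega$.* Both $\chi$ and $\det Q_\omega$ have finitely many zeros. For all sufficiently large primes $N_2$, neither vanishes at an $N_2$-th root of unity other than $1$.

For such $N_2$, the matrices $W$ and $Q$ on $\mathcal G_{2,N_2}$ are nonsingular on all planes (c) of Appendix C. They are also nonsingular on (a) and (b), since these blocks occur on $\mathcal G_{1,N_2}$ and $\mathcal G_{2,3}$, respectively. So (17) applies.

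Tilt only the hub variables $u$, and let $C$ and $D$ refer only to these components. By (8), the tilted solution is $u=Q^{-1}\theta$. Restricting (17) to the planes (c) gives

$$
Q_\omega\,C\,\operatorname{adj}(W_\omega)\,D=\chi(\omega)I,
$$

with $C$ and $D$ independent of $\omega$ and $N_2$. Both sides are Laurent polynomials and agree at infinitely many points, so they agree for all $\omega\neq0$. If $Q_\omega$ is singular, so is the left side, and therefore $\chi(\omega)=0$.

*iii) Every zero of $\chi$ on the unit circle is at least double.* Let $\omega\ne\pm1$ be any root of unity, and let $N_2$ be its order. The plane (c) is invariant on $\mathcal G_{2,N_2}$ and has a real basis. In this basis, the corresponding block of $A$ is real. Its spectral radius is at most one by Lemma 2.

Real eigenvalues $\zeta$ of this block contribute factors $1-\zeta\ge0$ to $\chi(\omega)$. Conjugate pairs contribute $|1-\zeta|^2$. Hence $\chi(\omega)\ge0$. By density, the analytic function $\phi\mapsto\chi(e^{\mathrm i\phi})$ is real and nonnegative for all real $\phi$. It therefore has no simple zero.

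*iv) Counting.* The numbers $b_j^2-2$ are distinct and lie in $(1,2)$. By (15), $\det Q_\omega$ has $8n$ distinct zeros on the unit circle. Steps i) to iii) give $16n\le2F$, that is, $F\ge8n$.

This holds for all $l'-1$ interior links of line 4. On $\mathcal G_{1,1}$, the denominator of (2) is $2nl'+(128+96l)n$. The load is therefore at least

$$
\frac{8(l'-1)}{2l'+128+96l},
$$

which tends to four as $l'\to\infty$ with $l$ fixed. ∎

### F. Proof of Theorem 4

The programs are those assigned on $\mathcal G_{1,1}$, so $A(t)$ is also defined at $t=0$. Statement i) is Lemma 2.

*ii)* For $t>0$, (17) gives $CW^{-1}D=Q^{-1}$ on the components $u$. The right side is unbounded as $t\downarrow0$, so $W(0)$ is singular. By (16), $1$ is an eigenvalue of $A(0)$.

Let $P(t)$ be the spectral projector for the eigenvalues of $A(t)$ that tend to $1$ as $t\to0$. It is real and $C^2$ near zero, because it is a contour integral of the resolvent over a small circle centered at $1$. The product of these eigenvalues is

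$$
\psi(t)=\det\big(I-P(t)+A(t)P(t)\big).
$$

This function is $C^2$ and satisfies $\psi(t)\le1=\psi(0)$ by i). Hence $\psi'(0)=0$ and $\psi(t)\ge1-C_0t^2$ near zero. All factors of $\psi(t)$ have modulus at most one, so each has modulus at least $\psi(t)$. This proves the claim.

*iii)* The function $\det\big(I-A(t)\otimes A(t)\big)$ is analytic. It is nonzero for $t>0$, where $\operatorname{sr}(A(t))<1$. It is therefore nonzero for all small $t\ne0$. An eigenvalue $\zeta$ of the real matrix $A(t)$ with $|\zeta|=1$ would make it vanish, since $\zeta\bar\zeta=1$. Together with i), this gives $\operatorname{sr}(A(t))<1$. ∎

### G. Proof of Lemma 3

On a path of $M$ agents with $x_i\in\mathbb R^n$, consider the unconstrained QP with

$$
f_i=\tfrac12\|x_i\|^2+\tfrac12\|x_{i-1}+x_i+x_{i+1}\|^2,\qquad x_0=x_{M+1}=0 .
$$

It satisfies the USOSC, and (17) reads $CW^{-1}D=H^{-1}$. Cut the path between $i$ and $i+1$, where $2\le i\le M-2$. The nonzero part of the off-diagonal block $H_{21}$ is $\begin{bmatrix}I&2I\\0&I\end{bmatrix}$, which has rank $2n$.

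If an invertible matrix is partitioned with square diagonal blocks, each off-diagonal block has the same rank as the corresponding block of the inverse [24]. Since $C$ and $D$ are block diagonal,

$$
2n=\operatorname{rank}(H^{-1})_{21}\le\operatorname{rank}(W^{-1})_{21}=\operatorname{rank}W_{21}.
$$

The last rank is at most the number of floats sent from $i$ to $i+1$. The same holds in the other direction. So the load is at least $4n(M-3)/\big(2n(M-1)\big)$, which tends to two. ∎
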